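\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cO}{\mathcal O}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Optimal Discretization of Monotone Flows Through\\ Averaging and Operator Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, up to logarithmic factors, how many resolvent evaluations are needed to follow the flow of a maximal monotone operator on a Hilbert space. The classical Crandall--Liggett estimate for implicit Euler gives accuracy $\epsilon$ with $\cO(\epsilon^{-2})$ evaluations. We show that $\cO(\epsilon^{-1}\log^4\epsilon^{-1})$ evaluations suffice under the same hypotheses. Conversely, every randomized algorithm needs $\Omega(\epsilon^{-1}/\log\epsilon^{-1})$ sequential rounds, even with many evaluations per round. The upper bound compares the numerical solution with time averages of the trajectory. The same comparison shows that every algebraically stable, coercive Runge--Kutta method of linear order $p$ converges with the sharp order $p/(p+1)$. In particular, over-relaxing the resolvent raises the order from $1/2$ to $2/3$. For convex gradient flows, the optimal number of rounds is $\Theta(\epsilon^{-1/2})$. Thus parallelism in time doubles the order for gradient flows and leaves the optimal order unchanged for general monotone flows.
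\end{abstract}

\noindent{\bf Key words.} Maximal monotone operators, Nonlinear semigroups, Gradient flow, Runge--Kutta methods, Operator splitting, Parallel-in-time methods, Oracle complexity

\smallskip
\noindent{\bf MSC codes.} 47H20, 65J08, 65L06, 65Y05, 65Y20

\tableofcontents

\section{Introduction}

Monotone flows describe saddle-point dynamics, nonlinear convection--diffusion, and mechanical systems with friction or plasticity~\cite{Brezis}. They are also a starting point for the design of optimization algorithms. In the variable and operator splitting (VOS) framework of Chen, Luo, and Wei~\cite{CLW}, implicit Euler is the benchmark for practical schemes, and the gap between a flow and its discretization is identified as a central difficulty. This paper asks how small that gap can be made at a given cost, and whether implicit Euler is the right benchmark for accuracy.

Let $V$ be a real Hilbert space, and let $\cL:V\rightrightarrows V$ be maximal monotone. A typical example is $\cL=\nabla F+N$, with $F$ convex and $N$ monotone. We consider
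\begin{equation}\label{eq:flow}
x'\in-\cL(x),\qquad x(0)=x_0,
\end{equation}
under the standing assumption
\begin{equation}\label{eq:M}
\|u_0\|\le M\qquad\text{for some }u_0\in\cL(x_0).
\end{equation}
The task is to approximate $x(T)$. An algorithm accesses $\cL$ through the resolvent $J_\lambda=(I+\lambda\cL)^{-1}$, at points and parameters $\lambda>0$ of its choice. Its {\it work} $W$ is the total number of evaluations. It has {\it depth} $D$ and {\it width} $Q$ if the evaluations form $D$ rounds of at most $Q$ queries, each query depending only on answers from earlier rounds.

Implicit Euler satisfies the Crandall--Liggett estimate~\cite{CL}
\begin{equation}\label{eq:CL}
\|J_{T/n}^nx_0-x(T)\|\le 2MT\,n^{-1/2}.
\end{equation}
Since $x$ is in general only Lipschitz, the usual consistency analysis gives no advantage to methods of higher order. We know of no better rate in the literature for the full class \eqref{eq:flow}--\eqref{eq:M}.

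\subsection{Main idea}

Write $u=-x'$. The distance between the trajectory and its own time shift is a Lyapunov function, and it starts small:
$$
\frac{\dd}{\dd t}\,\frac12\|x(t+r)-x(t)\|^2=-\ip{u(t+r)-u(t),x(t+r)-x(t)}\le0,
\qquad \|x(r)-x_0\|\le Mr.
$$
Hence the monotonicity inequality between nearby points of one trajectory is almost an equality. It follows that averages of $(x,u)$ over windows of length $H$ almost belong to the graph of $\cL$. Their defect, integrated over all time, is only $\cO(M^2H^2)$.

These averages are smooth, so a high-order scheme is consistent with them. If the scheme satisfies an energy inequality, the defect enters the squared error and costs only $\cO(MH)$. For a method of order $p$ with step $\tau$, the result is
\begin{equation}\label{eq:balance}
\text{error}\le CM\bigl(H+T(\tau/H)^p\bigr).
\end{equation}
We let $p$ grow logarithmically and solve the stage equations by operator splitting.

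\subsection{A linear example}

Take $V=\mathbb C$, $\cL x=\mathrm i\xi x$, and $x_0=M/\xi$. With $\tau=T/n$, implicit Euler multiplies the amplitude by $(1+\xi^2\tau^2)^{-n/2}$. It therefore loses the modes with $\xi T\gtrsim n^{1/2}$, whose amplitude can be of order $MTn^{-1/2}$. This explains \eqref{eq:CL}.

A method of order $p$ follows the modes up to $\xi T\approx n^{p/(p+1)}$. Optimizing $H$ in \eqref{eq:balance} gives the same exponent. Thus no nonlinear operator produces a worse order than a rotation. For example, the implicit midpoint rule satisfies
\begin{equation}\label{eq:midpoint}
\|(2J_{T/(2n)}-I)^nx_0-x(T)\|\le CMT\,n^{-2/3}
\end{equation}
for every maximal monotone operator, at the cost of one resolvent per step.

\subsection{Optimal orders}

Unless stated otherwise, $c$ and $C$ denote positive absolute constants.

\begin{theorem}\label{thm:main}
Consider \eqref{eq:flow}--\eqref{eq:M}.
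\begin{enumerate}
\item[(i)] For every $W\ge2$, a deterministic algorithm with work at most $W$ has error at most $CMT\log^4W/W$.
\item[(ii)] Every randomized algorithm of depth $D$ has error at least $cMT/(D\log 2D)$, with probability at least $3/4$, on some instance.
\item[(iii)] Suppose that $\cL=\partial f$ with $f$ proper, closed, and convex. A deterministic algorithm of depth at most $D$ has error at most $CMT/D^2$. Every randomized algorithm of depth $D$ has error at least $cMT/D^2$, with probability at least $3/4$, on some such instance.
\end{enumerate}
The lower bounds hold for every width $Q$, in dimension $\cO(D^5\log 2Q)$.
\end{theorem}

Part (i) follows from Theorem~\ref{thm:gauss}, part (ii) is Theorem~\ref{thm:lowmono}, and part (iii) combines Theorems~\ref{thm:parallel} and~\ref{thm:lowgrad}. Ignoring logarithms, the orders are as follows.

\begin{center}
\begin{tabular}{lccc}
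\toprule
& implicit Euler & optimal in deterministic work & optimal in depth\\
\midrule
maximal monotone $\cL$ & $1/2$ & $1$ & $1$\\
$\cL=\partial f$ & $1$ & $1$ & $2$\\
\bottomrule
\end{tabular}
\end{center}

\noindent The first column is classical. The work entry for $\partial f$ follows from it and from a standard perturbation argument, given in Proposition~\ref{pro:serial}.

\subsection{Applications and scope}

\begin{enumerate}
\item {\it Saddle-point flows and skew-symmetric coupling.} Part (i) applies to $\cL=\nabla f+\partial g+K$, with $f,g$ convex and $K$ skew-symmetric. The constants depend on neither $\|K\|$ nor the smoothness of $f$. For spatial discretizations of a PDE, they are uniform in the mesh size whenever $M$ is.

\item {\it Split operators.} Let $\cL=\nabla F+N$ with $F$ convex and $L$-smooth. With a VOS inner solver, accuracy $\cO(MT/n)$ costs $n+\sqrt{nLT}$ gradients of $F$ and resolvents of $N$, up to logarithms; see Corollary~\ref{cor:vos}.

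\item {\it Parallel-in-time methods.} The lower bounds allow arbitrarily large $\lambda$. They therefore cover parareal and multigrid-in-time methods whose propagators are built from resolvents. Matching the worst-case accuracy of $n$ Euler steps on convex gradient flows requires depth $\Omega(\sqrt n)$. In particular, a cycle of polylogarithmic depth cannot contract uniformly over all convex energies.
\end{enumerate}

\subsection{Relation to existing approaches}

{\it Nonlinear semigroups.} Order one for implicit Euler is known for subdifferentials and angle-bounded operators; see Rulla~\cite{Rulla} and Nochetto, Savar\'e, and Verdi~\cite{NSV}. These classes exclude skew-symmetric operators. Our two-grid estimate in Section~\ref{sec:parallel} uses the argument behind their a posteriori bounds. The observation that nonexpansive maps are almost affine along an orbit belongs to nonlinear ergodic theory~\cite{Baillon,Bruck}. The averaging identity in Lemma~\ref{lem:average} is the transportation formula for enlargements~\cite{BSS}. The new step is to use these averages as smooth comparison solutions with a summable defect.

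{\it High-order methods.} The exponent $p/(p+1)$ is familiar from rational approximation of linear semigroups~\cite{HK,BT}. For nonlinear problems, algebraic stability and B-convergence give high order when the solution is smooth~\cite{HW,Hansen}. We use the same stability notions and assume only \eqref{eq:M}.

{\it Operator splitting and time parallelism.} Our inner iteration is the Peaceman--Rachford method~\cite{LM}, which also underlies Hermitian and skew-Hermitian splitting~\cite{BGN}. Parareal and multigrid reduction in time are well understood for linear parabolic problems~\cite{LMT,GV,MGRIT}. They have recently been applied to optimization iterations~\cite{AKD}. Part (iii) shows how much of the linear speedup can survive for general convex energies.

{\it Lower bounds.} Hiding a chain in a random frame is a standard device in optimization~\cite{WS,BJLLS}. In our setting, one resolvent with large $\lambda$ essentially solves the stationary problem, so the difficulty must come from the dynamics. The linear skeleton of our monotone instance is the perfect state transfer chain~\cite{CDEL}, which is used in the quantum no-fast-forwarding theorem~\cite{BACS}.

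We first bound averaged trajectories and analyze Runge--Kutta methods. We then construct the serial and parallel algorithms, and finally prove the lower bounds.

\section{Bounds on monotone flows}\label{sec:bounds}

This section collects standard facts and proves the averaging estimate.

\subsection{Monotone operators}

The following facts can be found in~\cite[Chapters II--III]{Brezis}. The maps $J_\lambda$ and $2J_\lambda-I$ are everywhere defined and nonexpansive. Adding a Lipschitz monotone map preserves maximal monotonicity, and a strongly monotone maximal operator has exactly one zero. Under \eqref{eq:M}, the flow \eqref{eq:flow} has a unique solution on $[0,\infty)$. It is $M$-Lipschitz, depends nonexpansively on $x_0$, and satisfies
$$
u(t):=-x'(t)\in\cL(x(t))\qquad\text{for almost every }t.
$$

For convex $f$, we write $\hat g\in\partial_\epsilon f(\hat y)$ if $f(y)\ge f(\hat y)+\ip{\hat g,y-\hat y}-\epsilon$ for all $y$. Adding the subgradient inequality at $y$ gives
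\begin{equation}\label{eq:epssub}
\ip{\hat g-g,\hat y-y}\ge-\epsilon\qquad\text{for all }g\in\partial f(y).
\end{equation}

\subsection{Averaged trajectories}

Fix $0<\tau\le H$ and $\beta\ge1$, and set $t_k=k\tau$. A pair $(X,U)$ is a {\it $(\beta,H)$-average at $t_k$} if
$$
X=\int\kappa(s)x(s)\dd s,\qquad U=\int\kappa(s)u(s)\dd s
$$
for a probability density $\kappa\le\beta/H$ supported in $[t_k,t_k+H]$.

\begin{lemma}[Summable defect]\label{lem:average}
There are numbers $\delta_k\ge0$ with
\begin{equation}\label{eq:defectsum}
2\tau\sum_{k\ge0}\delta_k\le\beta^2M^2H^2
\end{equation}
such that every $(\beta,H)$-average $(X,U)$ at $t_k$ satisfies
\begin{equation}\label{eq:defect}
\ip{g-U,y-X}\ge-\delta_k\qquad\text{whenever }g\in\cL(y).
\end{equation}
\end{lemma}

\begin{proof}
Set $\mathsf m(s,s')=\ip{u(s)-u(s'),x(s)-x(s')}$, which is nonnegative almost everywhere. Monotonicity and expansion around the means give
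$$
0\le\int\kappa(s)\ip{g-u(s),y-x(s)}\dd s
=\ip{g-U,y-X}+\frac12\iint\kappa(s)\kappa(s')\,\mathsf m(s,s')\dd s\dd s'.
$$
Thus \eqref{eq:defect} holds with
$$
\delta_k=\frac{\beta^2}{2H^2}\iint_{[t_k,t_k+H]^2}\mathsf m(s,s')\dd s\dd s'.
$$
For $r\ge0$, we have $\mathsf m(s+r,s)=-\frac12\frac{\dd}{\dd s}\|x(s+r)-x(s)\|^2$. Hence
$$
\int_0^\infty\mathsf m(s+r,s)\dd s\le\frac12\|x(r)-x_0\|^2\le\frac12M^2r^2.
$$
Each time lies in at most $H/\tau+1\le2H/\tau$ windows. Therefore
$$
2\tau\sum_k\delta_k\le\frac{2\beta^2}{H}\iint_{|s-s'|\le H}\mathsf m
\le\frac{2\beta^2}{H}\int_0^HM^2r^2\dd r=\frac23\beta^2M^2H^2.
$$
This proves \eqref{eq:defectsum}.
\end{proof}

\section{Runge--Kutta methods}\label{sec:rk}

We now compare a stable scheme with averaged trajectories. Different stages may use different densities. This freedom avoids the order reduction that is usual for stiff nonlinear problems.

\subsection{Stability}

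A $q$-stage method with matrix $A=(a_{ij})$ and weights $b$, where $\sum_ib_i=1$, defines a step $y\mapsto\Phi(y)$ by
\begin{equation}\label{eq:rk}
Y_i=y-\tau\sum_ja_{ij}G_j,\qquad G_i\in\cL(Y_i),\qquad \Phi(y)=y-\tau\sum_ib_iG_i.
\end{equation}
Scalar matrices act on $V^q$ in the natural way, and $y\one=(y,\dots,y)$.

The method is {\it algebraically stable} if $b_i\ge0$ and the matrix $(b_ia_{ij}+b_ja_{ji}-b_ib_j)$ is positive semidefinite. Expanding the square then gives, for all $e,g_1,\dots,g_q\in V$,
\begin{equation}\label{eq:algstab}
\Bigl\|e-\tau\sum_ib_ig_i\Bigr\|^2\le\|e\|^2-2\tau\sum_ib_i\Bigl\langle g_i,\,e-\tau\sum_ja_{ij}g_j\Bigr\rangle.
\end{equation}

The method is {\it coercive} if $B=A^{-1}$ exists and, for some inner product $\ip{Z,Z'}_\omega=\sum_i\omega_i\ip{Z_i,Z_i'}$ with positive weights,
\begin{equation}\label{eq:coercive}
\ip{BZ,Z}_\omega\ge\mu\|Z\|_\omega^2,\qquad\|BZ\|_\omega\le\Lambda\|Z\|_\omega,\qquad0<\mu\le\Lambda.
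\end{equation}
We scale the weights so that $\omega_i\ge b_i$. Then $\|b^\intercal Z\|\le\|Z\|_\omega$. Write $\|\one\|_\omega^2=\sum_i\omega_i$. Gauss and Radau methods have both properties~\cite[Sections IV.12 and IV.14]{HW}.

For a coercive method, \eqref{eq:rk} is equivalent to
\begin{equation}\label{eq:stage}
0\in B(Y-y\one)+\tau\cL(Y),\qquad\Phi(y)=y+b^\intercal B(Y-y\one),
\end{equation}
where $\cL$ acts componentwise. The inclusion is maximal and strongly monotone in $\ip{\cdot,\cdot}_\omega$, so $\Phi$ is well defined.

\subsection{Comparison with averaged trajectories}

\begin{proposition}\label{pro:compare}
Assume that the method is algebraically stable and coercive, and let $H\ge\tau$. For $0\le k<n$ and $1\le i\le q$, let $(X_{k,i},U_{k,i})$ be $(\beta,H)$-averages at $t_k$. Let $z_0,\dots,z_n$ satisfy $\|z_k-x(t_k)\|\le MH$. Suppose that the residuals
\begin{equation}\label{eq:residual}
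r_{k,i}=X_{k,i}-z_k+\tau\sum_ja_{ij}U_{k,j},\qquad
r_{k,0}=z_{k+1}-z_k+\tau\sum_jb_jU_{k,j}
\end{equation}
have norm at most $\varrho$. If $y_0=x_0$ and $\|y_{k+1}-\Phi(y_k)\|\le\eta$ for $0\le k<n$, then
\begin{equation}\label{eq:compare}
\|y_n-x(t_n)\|\le(\beta+2)MH+n(S\varrho+\eta),\qquad S=1+\frac{2\Lambda^2\|\one\|_\omega}{\mu}.
\end{equation}
\end{proposition}

\begin{proof}
Fix $k$ and write $r=(r_{k,1},\dots,r_{k,q})$. Let $(Y,G)$ solve \eqref{eq:rk} with $y=y_k$. By coercivity, the perturbed system
$$
\tilde Y=y_k\one+r-\tau A\tilde G,\qquad\tilde G_i\in\cL(\tilde Y_i)
$$
also has a solution. Set $\tilde y=y_k-\tau b^\intercal\tilde G$.

We have $B(\tilde Y-Y-r)=-\tau(\tilde G-G)$. Testing with $\tilde Y-Y$ and using monotonicity gives $\mu\|\tilde Y-Y\|_\omega\le\Lambda\|r\|_\omega$. Hence
\begin{equation}\label{eq:perturb}
\|\tilde y-\Phi(y_k)\|\le\tau\|\tilde G-G\|_\omega\le\Lambda\Bigl(1+\frac\Lambda\mu\Bigr)\|r\|_\omega\le(S-1)\varrho.
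\end{equation}

Next, take $e=y_k-z_k$ and $g_i=\tilde G_i-U_{k,i}$. By \eqref{eq:residual},
$$
e-\tau\sum_ja_{ij}g_j=\tilde Y_i-X_{k,i},\qquad e-\tau\sum_ib_ig_i=\tilde y-z_{k+1}+r_{k,0}.
$$
Thus \eqref{eq:algstab} and \eqref{eq:defect} yield
$$
\|\tilde y-z_{k+1}+r_{k,0}\|^2\le\|y_k-z_k\|^2+2\tau\delta_k.
$$
With $E_k=\|y_k-z_k\|$, this estimate and \eqref{eq:perturb} give
$$
E_{k+1}\le(E_k^2+2\tau\delta_k)^{1/2}+S\varrho+\eta.
$$
The function $E\mapsto(E^2+2\tau\delta_k)^{1/2}$ is increasing and $1$-Lipschitz on $[0,\infty)$. By induction,
$$
E_n\le\Bigl(E_0^2+2\tau\sum_k\delta_k\Bigr)^{1/2}+n(S\varrho+\eta).
$$
Now use \eqref{eq:defectsum}, $E_0\le MH$, and $\|z_n-x(t_n)\|\le MH$.
\end{proof}

\subsection{Convergence without regularity}

The method has {\it linear order} $p\ge1$ if $b^\intercal A^{l-1}\one=1/l!$ for $1\le l\le p$. This holds for every method of classical order $p$. In this subsection, constants may depend on the method.

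\begin{theorem}[Convergence of Runge--Kutta methods]\label{thm:rk}
Assume that the method is algebraically stable, coercive, and of linear order $p$. For $\tau=T/n$ and every instance of \eqref{eq:flow}--\eqref{eq:M},
\begin{equation}\label{eq:rkrate}
\|\Phi^n(x_0)-x(T)\|\le CMT\,n^{-p/(p+1)}.
\end{equation}
If the linear order is exactly $p$, the exponent cannot be improved.
\end{theorem}

\begin{proof}
Let $H\ge\tau$ and $\theta=\tau/H$. Let $\varphi$ be the probability density on $[0,1]$ proportional to $\pi^{p+1}$, where $\pi(s)=s(1-s)$. Define
$$
\bar x(t)=\int_0^1\varphi(s)x(t+Hs)\dd s,\qquad z_k=\bar x(t_k).
$$
Then $\|z_k-x(t_k)\|\le MH$. For $0\le l\le p$, the derivative $\varphi^{(l)}$ vanishes at both endpoints. Hence
\begin{equation}\label{eq:parts}
\begin{aligned}
\tau^l\bar x^{(l)}(t)&=(-\theta)^l\int_0^1\varphi^{(l)}(s)x(t+Hs)\dd s,\\
\tau^l\bar x^{(l+1)}(t)&=-(-\theta)^l\int_0^1\varphi^{(l)}(s)u(t+Hs)\dd s.
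\end{aligned}
\end{equation}
In particular, $\tau^{p+1}\|\bar x^{(p+1)}(t)\|\le CM\tau\theta^p$.

For each stage, define a signed kernel of total mass one:
$$
\varphi_i=\sum_{l=0}^p(A^l\one)_i\,(-\theta)^l\varphi^{(l)}.
$$
By \eqref{eq:parts}, integrating $x(t_k+Hs)$ and $u(t_k+Hs)$ against $\varphi_i$ gives
$$
\hat X_{k,i}=\sum_{l=0}^p(A^l\one)_i\tau^l\bar x^{(l)}(t_k),\qquad
\hat U_{k,i}=-\sum_{l=0}^p(A^l\one)_i\tau^l\bar x^{(l+1)}(t_k).
$$
For these values, the stage residual in \eqref{eq:residual} telescopes to $-(A^{p+1}\one)_i\tau^{p+1}\bar x^{(p+1)}(t_k)$. The step residual is
$$
\bar x(t_k+\tau)-\sum_{l=0}^p\frac{\tau^l}{l!}\bar x^{(l)}(t_k)-(b^\intercal A^p\one)\,\tau^{p+1}\bar x^{(p+1)}(t_k).
$$
Both are bounded by $CM\tau\theta^p$.

It remains to make the kernels nonnegative. Since $|\varphi^{(l)}|\le C\pi^{p+1-l}$, Young's inequality gives
$$
|(A^l\one)_i|\,\theta^l|\varphi^{(l)}|\le\frac1p\varphi+C\theta^{p+1},\qquad1\le l\le p.
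$$
Thus $\varphi_i\ge-\nu$ with $\nu=C\theta^{p+1}$. The function $(\varphi_i+\nu)/(1+\nu)$ is a probability density on $[0,1]$, bounded by a constant $\beta$. It defines a $(\beta,H)$-average $(X_{k,i},U_{k,i})$ at $t_k$. Its difference from $\varphi_i$ has mean zero and is bounded by $C\nu$. Therefore
$$
\|X_{k,i}-\hat X_{k,i}\|+\tau\|U_{k,i}-\hat U_{k,i}\|\le C\nu MH\le CM\tau\theta^p.
$$
Proposition~\ref{pro:compare}, with $\varrho=CM\tau\theta^p$ and $\eta=0$, gives \eqref{eq:balance}. The choice $H=\tau n^{1/(p+1)}$ proves \eqref{eq:rkrate}.

For sharpness, write the stability function as $e^z(1+c_pz^{p+1}+\cO(z^{p+2}))$ with $c_p\ne0$. Take $\cL x=\mathrm i\xi x$, $x_0=M/\xi$, and $\xi\tau=\alpha n^{-1/(p+1)}$. Then
$$
\Phi^n(x_0)/x(T)\longrightarrow\exp\bigl(c_p(-\mathrm i\alpha)^{p+1}\bigr),
$$
which differs from $1$ for small fixed $\alpha>0$. Since $|x(T)|=MTn^{-p/(p+1)}/\alpha$, the rate is attained.
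\end{proof}

The midpoint rule has $A=1/2$, $b=1$, $p=2$, and $\Phi=2J_{\tau/2}-I$. This proves \eqref{eq:midpoint}.

\begin{remark}[Rough initial values]
Suppose only that $x_0$ lies in the closure of the domain of $\cL$, and let $h=Tn^{-p/(p+1)}$. The point $J_hx_0$ satisfies \eqref{eq:M} with $M=\|x_0-J_hx_0\|/h$. The flow is nonexpansive, and so is $\Phi$ by \eqref{eq:algstab}. Hence $\|\Phi^n(x_0)-x(T)\|\le C\|x_0-J_hx_0\|$.
\end{remark}

\section{Accelerated resolvent methods}\label{sec:serial}

To reach order one, we let the number of stages grow with $n$. This requires bounds that are explicit in $q$, and a solver for \eqref{eq:stage} that uses only resolvents of $\cL$.

\subsection{Splitting the stage equations}

The inclusion \eqref{eq:stage} separates a known linear coupling from $q$ independent copies of $\cL$. For $\gamma>0$, one Peaceman--Rachford sweep is
\begin{equation}\label{eq:sweep}
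\left\{
\begin{aligned}
Z^j&=Y^j-\gamma B(Y^j-y\one),\\
Y^{j+1}+\gamma B(Y^{j+1}-y\one)&=2J_{\gamma\tau}(Z^j)-Z^j.
\end{aligned}
\right.
\end{equation}
It takes one round of $q$ resolvent evaluations and one solve with the scalar matrix $I+\gamma B$.

\begin{lemma}\label{lem:sweep}
Assume \eqref{eq:coercive}, and let $Y$ solve the inclusion in \eqref{eq:stage}. Set $e^j=Y^j-Y$ and $\cE_j=\|(I+\gamma B)e^j\|_\omega^2$. Then $\|e^j\|_\omega^2\le\cE_j$ and
\begin{equation}\label{eq:sweepdecay}
\cE_{j+1}\le\cE_j-4\gamma\ip{Be^j,e^j}_\omega.
\end{equation}
\end{lemma}

\begin{proof}
The first bound follows from $\ip{Be^j,e^j}_\omega\ge0$. The solution $Y$ is a fixed point of \eqref{eq:sweep}, and $2J_{\gamma\tau}-I$ is nonexpansive in each component. Hence $\cE_{j+1}\le\|(I-\gamma B)e^j\|_\omega^2$, which is \eqref{eq:sweepdecay}.
\end{proof}

\subsection{Gauss methods of growing order}

Let $c_i$ and $b_i$ be the nodes and weights of $q$-point Gauss quadrature on $[0,1]$. Let $\mathsf l_j$ be the associated Lagrange polynomials, and set $a_{ij}=\int_0^{c_i}\mathsf l_j$. This is the algebraically stable Gauss method. If $P$ is the polynomial of degree at most $q$ with $P(0)=0$ and $P(c_i)=Z_i$, then $(BZ)_i=P'(c_i)$.

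\begin{lemma}\label{lem:gauss}
With $\omega_i=(2-c_i)b_i$, the Gauss method satisfies \eqref{eq:coercive} with $\mu=1/4$ and $\Lambda=5q^2$. Moreover, $\|\one\|_\omega^2\le2$ and $\sum_j|a_{ij}|\le\sqrt q$.
\end{lemma}

\begin{proof}
Let $\psi$ be a real polynomial of degree at most $2q$, with coefficient $\alpha$ at $t^{2q}$. Exactness up to degree $2q-1$ gives
$$
\int_0^1\psi-\sum_ib_i\psi(c_i)=\alpha\int_0^1\prod_i(t-c_i)^2\dd t.
$$
Here $\alpha\le0$ for $\psi=(2-t)\ip{P',P}$, and $\alpha\ge0$ for $\psi=\|P\|^2$. Integrating by parts, we obtain
$$
\ip{BZ,Z}_\omega\ge\int_0^1(2-t)\ip{P',P}\dd t\ge\frac12\int_0^1\|P\|^2\dd t\ge\frac12\sum_ib_i\|Z_i\|^2\ge\frac14\|Z\|_\omega^2.
$$

Let $\mathsf p_j$ be the orthonormal Legendre polynomials on $[0,1]$. They satisfy
$$
\mathsf p_j(0)^2=2j+1,\qquad\|\mathsf p_j'\|_{L^2}^2=2j(j+1)(2j+1).
$$
Let $\Pi$ be the interpolant of $Z$ of degree at most $q-1$. Then $\|\Pi\|_{L^2}^2=\sum_ib_i\|Z_i\|^2$ and $P=\Pi-\Pi(0)\mathsf p_q/\mathsf p_q(0)$. Expanding $\Pi$ in the Legendre basis and using Cauchy--Schwarz gives $\|\Pi(0)\|\le q\|\Pi\|_{L^2}$ and $\|\Pi'\|_{L^2}\le q^2\|\Pi\|_{L^2}$. Hence
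$$
\|BZ\|_\omega\le\sqrt2\,\|P'\|_{L^2}\le\sqrt2\bigl(q^2+q\sqrt{2q(q+1)}\bigr)\|\Pi\|_{L^2}\le5q^2\|Z\|_\omega.
$$
Finally, $\omega_i\le2b_i$ and $|a_{ij}|\le\|\mathsf l_j\|_{L^2}=\sqrt{b_j}$ give the last two bounds.
\end{proof}

\begin{algorithm}[Gauss method with splitting]\label{alg:gauss}
Given $T$ and $n\ge1$, set
$$
\tau=\frac Tn,\qquad q=\lceil2\log_2(2n)\rceil,\qquad\gamma=\frac1{5q^2},\qquad\ell=C_0q^3,
$$
where $C_0$ is a sufficiently large absolute integer. Set $y_0=x_0$. For $k=0,\dots,n-1$:
\begin{enumerate}
\item Apply $\ell$ sweeps \eqref{eq:sweep} with the Gauss matrix $B$, $y=y_k$, and $Y^0=y_k\one$.
\item Set $y_{k+1}=y_k+b^\intercal B(Y^\ell-y_k\one)$.
\end{enumerate}
\end{algorithm}

The algorithm does not need $M$, and all of its resolvents have the same parameter.

\begin{theorem}[First-order convergence]\label{thm:gauss}
Algorithm~\ref{alg:gauss} uses $\cO(n\log^42n)$ resolvent evaluations. For every instance of \eqref{eq:flow}--\eqref{eq:M},
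$$
\max_{0\le k\le n}\|y_k-x(t_k)\|\le\frac{CMT}{n}.
$$
\end{theorem}

\begin{proof}
We first construct the averages. Let $h=11\tau$, and let $\chi_a$ be the uniform density on $[0,a]$. Let $\kappa$ be the convolution of $\chi_h$ with $q$ copies of $\chi_{h/q}$. Then $\kappa\le1/h$, and $\kappa$ is supported in $[0,2h]$. Set $\bar x(t)=\int\kappa(s)x(t+s)\dd s$. Each factor $\chi_{h/q}$ turns one derivative into a difference quotient, so
$$
\|\bar x^{(q+1)}(t)\|\le(2q/h)^qM.
$$
Choose
$$
z_k=\bar x(t_k),\qquad X_{k,i}=\bar x(t_k+c_i\tau),\qquad U_{k,i}=-\bar x'(t_k+c_i\tau).
$$
These are admissible in Proposition~\ref{pro:compare} with $H=23\tau$ and $\beta=3$.

The residuals \eqref{eq:residual} are linear in $\bar x$ and vanish on polynomials of degree at most $q$. Subtract the Taylor polynomial at $t_k$. Lemma~\ref{lem:gauss} and $q!\ge(q/e)^q$ then give
$$
\varrho\le(1+\sqrt q)\frac{\tau^{q+1}}{q!}\Bigl(\frac{2q}h\Bigr)^qM\le2\sqrt q\Bigl(\frac{2e}{11}\Bigr)^qM\tau\le2\sqrt q\,2^{-q}M\tau.
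$$
Since $S\le Cq^4$ and $n\le2^{q/2}$, we have $nS\varrho\le CM\tau$. Proposition~\ref{pro:compare} therefore gives an absolute constant $C_1$, independent of $C_0$, such that for $k\le n$,
\begin{equation}\label{eq:bootstrap}
\|y_{i+1}-\Phi(y_i)\|\le\frac{M\tau}n\ \text{ for all }i<k
\quad\Longrightarrow\quad
\|y_k-x(t_k)\|\le C_1M\tau.
\end{equation}

We verify the hypothesis of \eqref{eq:bootstrap} by induction. Suppose that it holds for some $k<n$. Then $\|y_k-x_0\|\le(C_1+1)MT$. Let $Y$ be the exact stages for $y=y_k$. Monotonicity against the pair $(x_0,u_0)$ gives
$$
\ip{B(Y-y_k\one)+\tau u_0\one,\,Y-x_0\one}_\omega\le0.
$$
Thus $\mu\|Y-x_0\one\|_\omega\le\|\one\|_\omega(\Lambda\|y_k-x_0\|+\tau M)$, and
\begin{equation}\label{eq:stagesize}
\|Y-y_k\one\|_\omega\le Cq^2MT.
\end{equation}
Because $\gamma\Lambda=1$, we have $\cE_j\le4\|e^j\|_\omega^2$. Lemma~\ref{lem:sweep} yields $\cE_{j+1}\le(1-1/(20q^2))\cE_j$. Hence
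$$
\|y_{k+1}-\Phi(y_k)\|\le\Lambda\,\cE_\ell^{1/2}\le Cq^4e^{-C_0q/40}\,nM\tau.
$$
Since $n^2\le2^q$, a sufficiently large absolute $C_0$ makes this at most $M\tau/(2n)$. This completes the induction. The work is $nq\ell=C_0nq^4$.
\end{proof}

To obtain Theorem~\ref{thm:main}(i), take the largest $n$ allowed by the budget $W$. If even $n=1$ is too costly, return $x_0$, whose error is at most $MT$.

\subsection{Gradient and monotone splitting}

Let $F$ be convex and $L$-smooth with $L>0$, and let $\tilde N$ be maximal and $\sigma$-strongly monotone. Let $x^\star$ be the zero of $\nabla F+\tilde N$. The EPC-VOS method of~\cite[Section 6.2]{CLW} uses one gradient and one resolvent of $\tilde N$ per step. It contracts the energy
$$
F(x)-F(x^\star)-\ip{\nabla F(x^\star),x-x^\star}+\frac\sigma2\|y-x^\star\|^2
$$
by the factor $(1+\sqrt{\sigma/L})^{-1}$. We use it as an inner solver.

\begin{corollary}\label{cor:vos}
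Let $\cL=\nabla F+N$ with $N$ maximal monotone. Accuracy $CMT/n$ can be reached with
$$
\cO\bigl((n+\sqrt{nLT})\log^5(2n+LT)\bigr)
$$
evaluations of $\nabla F$ and of resolvents of $N$.
\end{corollary}

\begin{proof}
Let $\lambda=\gamma\tau\le\tau$. The point $J_\lambda z$ is the zero of $\nabla F+\tilde N$ with $\tilde N=N+(\cdot-z)/\lambda$ and $\sigma=1/\lambda$. Start EPC-VOS from $(x_0,x_0)$. After $\cO((1+\sqrt{\tau L})\log((2+\tau L)/\epsilon))$ steps, its error is at most
$$
\epsilon\|J_\lambda z-x_0\|\le\epsilon(\|z-x_0\|+\lambda M).
$$
Use these approximations in Algorithm~\ref{alg:gauss}. By \eqref{eq:stagesize}, $\cE_0^{1/2}=\cO(q^2MT)$. As long as $\cE_j^{1/2}\le\cE_0^{1/2}+MT$, we have $\|Z^j-x_0\one\|_\omega=\cO(q^2MT)$. The inexact sweep then adds $\cO(\epsilon q^2MT)$ to the bound on $\cE_{j+1}^{1/2}$.

Take $\epsilon=c\,n^{-2}q^{-7}$ with $c$ small. Over $\ell$ sweeps, the additions total at most $M\tau/(2n\Lambda)$, so the condition on $\cE_j$ persists. They change the bound on $\|y_{k+1}-\Phi(y_k)\|$ by at most $M\tau/(2n)$. Thus \eqref{eq:bootstrap} still applies. Multiplying the inner cost by $C_0nq^4$ proves the claim.
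\end{proof}

\section{Gradient flows in parallel}\label{sec:parallel}

In this section, $\cL=\partial f$. We apply the sweep \eqref{eq:sweep} to all implicit Euler steps at once. Nested iteration over time grids avoids a logarithmic loss.

\subsection{Space--time splitting}

For $\tau=T/n$ and $Z\in V^n$, set $(BZ)_k=Z_k-Z_{k-1}$ with $Z_0=0$. The implicit Euler trajectory $Y$ solves the inclusion in \eqref{eq:stage} with $y=x_0$. Choose
$$
\omega_k=\frac1n\Bigl(2-\frac{k-1}n\Bigr),\qquad\gamma=\sqrt{2n},\qquad
[Z]^2:=\frac1n\sum_{k=1}^n\|Z_k\|^2+\sum_{k=1}^n\|(BZ)_k\|^2.
$$

\begin{lemma}\label{lem:spacetime}
For $\ell=\lceil5\gamma\rceil$ sweeps, the errors $e^j=Y^j-Y$ satisfy
$$
[e^\ell]\le\frac14[e^0],\qquad\Bigl\|\frac1\ell\sum_{j=0}^{\ell-1}e_n^j\Bigr\|\le[e^0].
$$
\end{lemma}

\begin{proof}
Summation by parts and $1/n\le\omega_k\le2/n$ give
$$
2\ip{BZ,Z}_\omega=\|BZ\|_\omega^2+\frac1{n^2}\sum_k\|Z_k\|^2+\frac1n\|Z_n\|^2
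\ge\frac1{\gamma^2}\bigl(\gamma^2\|BZ\|_\omega^2+\|Z\|_\omega^2+2\|Z_n\|^2\bigr).
$$
In particular, $B$ is coercive and $[e^j]^2\le\cE_j\le8[e^j]^2$. Lemma~\ref{lem:sweep} gives
$$
\cE_{j+1}\le\Bigl(1-\frac1\gamma\Bigr)\cE_j-\frac4\gamma\|e_n^j\|^2.
$$
The first claim follows from $8e^{-5}<1/16$. Summation gives $\sum_j\|e_n^j\|^2\le2\gamma[e^0]^2$, and Jensen's inequality gives the second.
\end{proof}

\subsection{Nested iteration}

\begin{lemma}\label{lem:twogrid}
Let $n$ be even. Let $\hat Y\in V^n$ be the linear interpolant of the Euler trajectory with step $2\tau$. Then
$$
\max_i\|\hat Y_i-Y_i\|\le M\tau,\qquad[\hat Y-Y]\le\sqrt2\,M\tau.
$$
\end{lemma}

\begin{proof}
Write the coarse trajectory as $v_k=v_{k-1}-2\tau g_k$, with $g_k\in\partial f(v_k)$, $v_0=x_0$, and $g_0=u_0$. Then $\hat Y_{2k}=v_k$ and $\hat Y_{2k-1}=(v_{k-1}+v_k)/2$. By convexity, $g_k\in\partial_{\epsilon_k}f(\hat Y_{2k-1})$, where
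\begin{align*}
\epsilon_k&=f(\hat Y_{2k-1})-f(v_k)-\ip{g_k,\hat Y_{2k-1}-v_k}\\
&\le\frac12\ip{g_{k-1}-g_k,v_{k-1}-v_k}=\tau\ip{g_{k-1}-g_k,g_k}\le\frac\tau2\bigl(\|g_{k-1}\|^2-\|g_k\|^2\bigr).
\end{align*}
Let $e=\hat Y-Y$ and $e_0=0$. By \eqref{eq:epssub}, $\ip{e_i-e_{i-1},e_i}$ is at most $\tau\epsilon_k$ for $i=2k-1$ and at most zero for even $i$. Summing gives, for every $i$,
$$
\|e_i\|^2+\sum_{l\le i}\|e_l-e_{l-1}\|^2\le2\tau\sum_k\epsilon_k\le M^2\tau^2.
$$
Both claims follow.
\end{proof}

Summing the first bound over successive refinements and using \eqref{eq:CL} recovers the known estimate~\cite{Rulla,NSV}
\begin{equation}\label{eq:eulergrad}
\|J_{T/n}^nx_0-x(T)\|\le MT/n.
\end{equation}

\begin{theorem}[Second order in depth]\label{thm:parallel}
Let $\cL=\partial f$, and let $n\ge2$ be a power of two. A deterministic algorithm of depth $\cO(\sqrt n)$ and width $n$ approximates $x(T)$ with error at most $5MT/n$.
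\end{theorem}

\begin{proof}
Compute the one-step Euler trajectory exactly. On the grids with $2,4,\dots,n$ steps, interpolate the preceding approximation linearly and apply the sweeps of Lemma~\ref{lem:spacetime}.

We claim that each grid, with step $\tau$, ends with $[e^\ell]\le M\tau$. Linear interpolation does not increase the norm $[\cdot]$. The induction hypothesis and Lemma~\ref{lem:twogrid} therefore give
$$
[e^0]\le2M\tau+\sqrt2\,M\tau\le4M\tau.
$$
Lemma~\ref{lem:spacetime} proves the claim.

On the last grid, return $\ell^{-1}\sum_{j<\ell}Y_n^j$. By Lemma~\ref{lem:spacetime} and \eqref{eq:eulergrad}, its error is at most $4M\tau+M\tau$. The depth is $1+\sum_{i=1}^{\log_2n}\lceil5\cdot2^{(i+1)/2}\rceil=\cO(\sqrt n)$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

If $x$ solves \eqref{eq:flow} and $\alpha,\beta>0$, then $\alpha x(\beta t)$ is the flow of $\alpha\beta\cL(\cdot/\alpha)$. This scaling preserves the oracle model, the class of subdifferentials, and the ratio of the error to $MT$. We may therefore choose $M$ and $T$ in each construction.

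\subsection{Hidden directions}

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. We use $V=\mathbb F^d$ or $V=\mathbb R\times\mathbb F^d$, regarded as a real Hilbert space. Let $e_1,\dots,e_m$ be a uniformly random orthonormal family in $\mathbb F^d$. Write $w_j\in\mathbb F$ for the coordinate of $w\in\mathbb F^d$ along $e_j$. Given $0<\eta<1$, call a point of $V$ {\it $l$-blind} if its component $w\in\mathbb F^d$ satisfies
$$
|w_j|\le\eta\|w\|\qquad\text{for }l<j\le m.
$$

\begin{lemma}\label{lem:hide}
Let $1=l_0<l_1<\dots<l_D<m$. Suppose that $x_0$ depends only on $e_1$, and that $\cL^{[l]}$ is a maximal monotone operator depending only on $e_1,\dots,e_l$. For $1\le r\le D$ and all $\lambda>0$, assume that the resolvents of $\cL$ and $\cL^{[l_r]}$ agree at every $l_{r-1}$-blind point. If
$$
d\ge m+C\eta^{-2}\log(2mDQ),
$$
then the output of any randomized algorithm of depth $D$ and width $Q$ is $l_D$-blind with probability at least $3/4$.
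\end{lemma}

\begin{proof}
Fix the random seed. Consider the auxiliary run in which round $r$ is answered with $\cL^{[l_r]}$, and regard the output as a query of round $D+1$. In this run, the queries of round $r$ depend only on $e_1,\dots,e_{l_{r-1}}$.

Conditionally on these vectors, each later $e_j$ is uniform on the unit sphere of their orthogonal complement. Concentration on the sphere bounds the probability of $|w_j|>\eta\|w\|$ by $4\exp(-c(d-m)\eta^2)$. Take a union bound over at most $m(DQ+1)$ pairs. With probability at least $3/4$, all queries of every round $r$ are $l_{r-1}$-blind. On this event, the true and auxiliary runs coincide, by induction on $r$.
\end{proof}

If blindness of the output forces a large error, then averaging over frames gives one fixed instance on which the algorithm fails with probability at least $3/4$.

\subsection{Monotone flows}

The instance transports a wave along a hidden chain. A fast rotation makes every resolvent decay geometrically along the chain, and a nonlinear cutoff removes the tail.

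\begin{theorem}\label{thm:lowmono}
Let $V=\mathbb C^d$ with $d\ge CD^5\log2Q$. For every randomized algorithm of depth $D$ and width $Q$, some instance of \eqref{eq:flow}--\eqref{eq:M} has error at least $cMT/(D\log2D)$ with probability at least $3/4$.
\end{theorem}

\begin{proof}
Set
$$
\delta=\frac1{100m^2},\qquad\eta=\frac\delta{16},\qquad\ell=\Bigl\lceil\log_2\frac4\delta\Bigr\rceil,\qquad l_r=1+r\ell,
$$
where $m$ is the smallest positive integer for which $l_D<m$. Then $m=\cO(D\log2D)$, and the dimension condition in Lemma~\ref{lem:hide} holds.

{\it The operator.} For $v=(v_1,v_2)\in\mathbb C^2$, let $Kv=(v_2,-v_1)$ and $r=\|v\|$. Define
$$
\chi(r)=\min\{(r/\delta-2)_+,1\},\qquad\psi(r)=3m\min\{(r-\delta)_+,2\delta\}.
$$
For $1\le j<m$, put $\sigma_j=\sqrt{j(m-j)}\le m/2$ and
$$
N_j(v)=\sigma_j\chi(r)Kv+\psi(r)\frac vr,\qquad N_j(0)=0.
$$
The map $N_j$ is Lipschitz, and it is smooth away from three spheres. Its derivative has three parts: a skew-symmetric operator; a term containing $\chi'$; and a symmetric operator with nonnegative eigenvalues $\psi'(r)$ and $\psi(r)/r$. The term containing $\chi'$ vanishes outside $2\delta<r<3\delta$. In that shell, its norm is at most $3m/2$, while both eigenvalues are at least $3m/2$. Thus $N_j$ is monotone. Also,
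\begin{equation}\label{eq:link}
N_j(v)=0\ \text{ for }r\le\delta,\qquad\|N_j(v)\|\le4mr,\qquad\|N_j(v)-\sigma_jKv\|\le8m\delta.
\end{equation}

Let $N_j$ act on the coordinates $(w_j,w_{j+1})$, with values in the span of $e_j,e_{j+1}$. Set $N^{[l]}=\sum_{j<l}N_j$. With $\iota$ the indicator function of the closed unit ball, define
$$
\cL^{[l]}(w)=24m\,\mathrm iw+N^{[l]}(w)+\partial\iota(w),\qquad\cL=\cL^{[m]}.
$$
These operators are maximal monotone. Take $x_0=e_1$ and $T=\pi/2$. Then \eqref{eq:M} holds with $M=28m$.

{\it The trajectory.} Consider the unit vector $z(t)=\sum_jz_j(t)e_j$ with
$$
z_j(t)=e^{-24m\mathrm it}\binom{m-1}{j-1}^{1/2}\cos^{m-j}t\,\sin^{j-1}t.
$$
It starts at $e_1$ and, with $\sigma_0=\sigma_m=0$, satisfies
$$
z_j'=-24m\,\mathrm iz_j+\sigma_{j-1}z_{j-1}-\sigma_jz_{j+1}.
$$
By \eqref{eq:link}, it solves \eqref{eq:flow} with a residual of norm at most $8m^2\delta$. Monotonicity gives $\|x(T)-z(T)\|\le8m^2\delta T<1/4$. Since $|z_m(T)|=1$, the $m$th coordinate of $x(T)$ has modulus at least $3/4$.

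{\it The resolvent.} Let $l=l_{r-1}$ for a round $r\le D$, and let $y$ be $l$-blind. Put $w=(I+\lambda\cL^{[l+\ell]})^{-1}y$. Then $\|w\|\le1$, and for some $\nu\ge0$,
$$
\alpha w=y-\lambda N^{[l+\ell]}(w),\qquad\alpha=1+\nu+24m\lambda\,\mathrm i.
$$
Grouping the odd and even links in \eqref{eq:link} gives $\|N^{[l+\ell]}(w)\|\le8m$. Since $|\alpha|\ge24m\lambda$, we obtain $\|y\|\le2|\alpha|$.

Let $\rho_j=\max_{j\le i\le m}|w_i|$. For $j\ge2$, the $j$th coordinate of $N^{[l+\ell]}(w)$ has modulus at most $8\sqrt2\,m\rho_{j-1}\le12m\rho_{j-1}$. Hence
$$
\rho_j\le2\eta+\frac12\rho_{j-1},\qquad j>l.
$$
It follows that $\rho_{l+\ell}\le4\eta+2^{-\ell}\le\delta/2$. By \eqref{eq:link}, every omitted link vanishes at $w$. Thus $w=J_\lambda y$, and Lemma~\ref{lem:hide} applies.

Finally, let the output $\hat x$ be $l_D$-blind. If $\|\hat x\|>2$, its error exceeds $1$. Otherwise its error is at least $3/4-2\eta\ge1/2$. Since $MT\le44m$, the theorem follows.
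\end{proof}

\subsection{Gradient flows}

A gradient flow has no skew-symmetric part to transport a wave. We replace it by a slowly moving scalar variable that turns a hyperplane. The hyperplane carries a vector of size $m^{-2}$ through $m$ hidden directions, and this small size preserves convexity.

\begin{theorem}\label{thm:lowgrad}
Let $V=\mathbb R\times\mathbb R^d$ with $d\ge CD^5\log2Q$. For every randomized algorithm of depth $D$ and width $Q$, some instance with $\cL=\partial f$ has error at least $cMT/D^2$ with probability at least $3/4$.
\end{theorem}

\begin{proof}
Set $m=D+2$ and $l_r=r+1$.

{\it The function.} Fix a smooth function $\alpha:[0,1]\to[0,\pi/2]$ that equals $0$ near $0$ and $\pi/2$ near $1$. Define a smooth curve on the unit sphere by
$$
\zeta(j-1+\sigma)=\cos\alpha(\sigma)\,e_j+\sin\alpha(\sigma)\,e_{j+1},\qquad0\le\sigma\le1,\quad1\le j<m.
$$
Extend it by constants outside $[0,m-1]$. Its first three derivatives are bounded by an absolute constant $\Gamma\ge1$. Set
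$$
a=\frac1{16\Gamma m^2},\qquad\delta=\frac{a^2}{128},\qquad\eta=\frac1{512\Gamma m}.
$$
On $\Omega=\{(s,w):\|w\|\le a\}$, define
$$
f_0(s,w)=\frac12(s-2)^2+\frac12\|w\|^2,\qquad h(s,w)=-2am\ip{\zeta'(ms),w},\qquad f=f_0+(h-\delta)_+.
$$
Set $f=+\infty$ outside $\Omega$. On $\Omega$,
$$
\|\partial_s\nabla_wh\|\le2\Gamma am^2=\frac18,\qquad|\partial_s^2h|\le2\Gamma a^2m^3\le\frac18,\qquad\nabla_w^2h=0.
$$
Thus $f_0+\theta(h-\delta)$ is convex on $\Omega$ for $0\le\theta\le1$. Their maximum $f$ is proper, closed, and convex.

Define $f^{[l]}$ in the same way, with the curve frozen after time $l-1$, and set $\cL^{[l]}=\partial f^{[l]}$. Take $x_0=(0,ae_1)$ and $T=\log2$. Since $\nabla f_0(x_0)\in\partial f(x_0)$, we may take $M=3$.

{\it The trajectory.} Consider
$$
z(t)=\bigl(s(t),\,ae^{-t}\zeta(ms(t))\bigr),\qquad s(t)=2(1-e^{-t}),\qquad\theta(t)=e^{-2t}.
$$
Because $\ip{\zeta',\zeta}=0$, we have $h(z)=0$ and $f(z)=f_0(z)$. The convex minorant $f_0+\theta(h-\delta)$ shows that
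$$
\hat g:=\nabla f_0(z)+\theta\nabla h(z)\in\partial_\delta f(z).
$$
Differentiation gives $z'+\hat g=(\theta\,\partial_sh(z),0)$, whose norm is at most $2\Gamma a^2m^2=a/8$. By \eqref{eq:epssub},
$$
\frac12\frac{\dd}{\dd t}\|x-z\|^2\le\delta+\frac a8\|x-z\|.
$$
Since $z(0)=x_0$, integration gives $\|x(T)-z(T)\|\le\sqrt{2\delta T}+aT/8\le a/4$. As $z(T)=(1,ae_m/2)$, the coordinate of $x(T)$ along $e_m$ is at least $a/4$.

{\it The resolvent.} Let $(s_0,y)$ be $(l-1)$-blind, and let $(s,w)$ be its image under $(I+\lambda\partial f^{[l]})^{-1}$. If $ms<l-1$, then $f=f^{[l]}$ near $(s,w)$.

Suppose that $ms\ge l-1$. Then $f^{[l]}(s,\cdot)$ is radial, so $w$ is a nonnegative multiple of $y$. Hence $|w_j|\le\eta a$ for $j\ge l$. The vector $\zeta'(ms)$ involves at most two such coordinates, and therefore
$$
|h(s,w)|\le2\sqrt2\,\Gamma m\eta a^2<\delta.
$$
Again $f=f^{[l]}$ near $(s,w)$. In both cases the subdifferentials agree at $(s,w)$, so the resolvents agree at the query. Lemma~\ref{lem:hide} applies.

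Let $\hat w$ be the vector component of an $l_D$-blind output. If $\|\hat w\|>2a$, the error exceeds $a$. Otherwise it is at least $a/4-2\eta a\ge a/8$. Since $a\ge cMT/D^2$, the theorem follows.
\end{proof}

\subsection{Deterministic work}

For completeness, we show that \eqref{eq:eulergrad} is optimal in deterministic work. The proof adapts the usual perturbation argument for initial value problems~\cite{Kacewicz} to convex potentials.

\begin{proposition}\label{pro:serial}
Every deterministic algorithm with work $W$ has error at least $cMT/W$ on some convex gradient flow in $\mathbb R^2$.
\end{proposition}

\begin{proof}
Take $x_0=0$ and $M=T=2$. Run the algorithm on $f_0(s,w)=\frac12(s-2)^2+\frac12w^2$, restricted to $|w|\le1/W$. Let $I$ be the set of $i\in\{0,\dots,2W-1\}$ for which no returned point has $2Ws\in(i,i+1)$. Then $|I|\ge W$.

Fix a nonzero $\phi\in C_c^\infty(0,1)$ with $\phi\ge0$ and $|\phi|,|\phi'|,|\phi''|\le1/16$. Set
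$$
\psi(s)=\frac1W\sum_{i\in I}\phi(2Ws-i),\qquad f_\pm=f_0\mp\psi(s)w.
$$
On the strip, $|\psi'|\le1/8$ and $|\psi''w|\le1/4$, so both functions are convex. They agree with $f_0$ near $x_0$ and near every returned point. The algorithm therefore gives the same output for both.

Their flows satisfy $w'=-w\pm\psi(s)$ and $s'=2-s\pm\psi'(s)w$. The constraint is inactive because $|w|\le1/(16W)$. While $0\le s\le1$, we have $1/2\le s'\le3$, so $s$ crosses this interval by time $2$. Hence
$$
\pm w(2)=\int_0^2e^{t-2}\psi(s(t))\dd t\ge\frac{e^{-2}}3\int_0^1\psi(s)\dd s\ge\frac cW.
$$
The common output has error at least $c/W$ on one of the two instances.
\end{proof}

\section{Conclusion}

The order $1/2$ in the Crandall--Liggett estimate reflects the damping of implicit Euler and is not a barrier for monotone flows. Time averages of a trajectory are smooth and almost satisfy the flow, so energy-stable schemes retain the order they have on rotations. Combined with operator splitting, this gives the optimal order one in the number of resolvents. A convex potential permits order two in parallel depth, and no more.

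Three questions are not settled here. For general monotone flows, the deterministic worst-case error lies between $cMT/W$ and $CMT\log^4W/W$, and we do not know whether a logarithm is needed. For gradient flows, Proposition~\ref{pro:serial} leaves open whether randomization improves the order in work. Finally, the depth lower bounds require the dimension to grow with the number of rounds, and better parallel rates may hold in fixed dimension.

\begin{thebibliography}{99}\small

\bibitem{AKD} G.~H.~M. Ara\'ujo, O.~A. Krzysik, and H. De Sterck, {\it Parallel-in-iteration optimization using multigrid reduction-in-time}, arXiv:2603.20879, 2026.

\bibitem{BGN} Z.-Z. Bai, G.~H. Golub, and M.~K. Ng, {\it Hermitian and skew-Hermitian splitting methods for non-Hermitian positive definite linear systems}, SIAM J. Matrix Anal. Appl., 24 (2003).

\bibitem{Baillon} J.-B. Baillon, {\it Un th\'eor\`eme de type ergodique pour les contractions non lin\'eaires dans un espace de Hilbert}, C. R. Acad. Sci. Paris, 280 (1975).

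\bibitem{BACS} D.~W. Berry, G. Ahokas, R. Cleve, and B.~C. Sanders, {\it Efficient quantum algorithms for simulating sparse Hamiltonians}, Comm. Math. Phys., 270 (2007).

\bibitem{BT} P. Brenner and V. Thom\'ee, {\it On rational approximations of semigroups}, SIAM J. Numer. Anal., 16 (1979).

\bibitem{Brezis} H. Br\'ezis, {\it Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}, North-Holland, 1973.

\bibitem{Bruck} R.~E. Bruck, {\it A simple proof of the mean ergodic theorem for nonlinear contractions in Banach spaces}, Israel J. Math., 32 (1979).

\bibitem{BJLLS} S. Bubeck, Q. Jiang, Y.~T. Lee, Y. Li, and A. Sidford, {\it Complexity of highly parallel non-smooth convex optimization}, NeurIPS, 2019.

\bibitem{BSS} R.~S. Burachik, C.~A. Sagastiz\'abal, and B.~F. Svaiter, {\it $\varepsilon$-enlargements of maximal monotone operators: Theory and applications}, in Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, Kluwer, 1999.

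\bibitem{CLW} L. Chen, H. Luo, and J. Wei, {\it Accelerated gradient methods through variable and operator splitting}, arXiv:2505.04065, version of October 2026.

\bibitem{CDEL} M. Christandl, N. Datta, A. Ekert, and A.~J. Landahl, {\it Perfect state transfer in quantum spin networks}, Phys. Rev. Lett., 92 (2004).

\bibitem{CL} M.~G. Crandall and T.~M. Liggett, {\it Generation of semi-groups of nonlinear transformations on general Banach spaces}, Amer. J. Math., 93 (1971).

\bibitem{MGRIT} R.~D. Falgout, S. Friedhoff, T.~V. Kolev, S.~P. MacLachlan, and J.~B. Schroder, {\it Parallel time integration with multigrid}, SIAM J. Sci. Comput., 36 (2014).

\bibitem{GV} M.~J. Gander and S. Vandewalle, {\it Analysis of the parareal time-parallel time-integration method}, SIAM J. Sci. Comput., 29 (2007).

\bibitem{HW} E. Hairer and G. Wanner, {\it Solving Ordinary Differential Equations II}, 2nd ed., Springer, 1996.

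\bibitem{Hansen} E. Hansen, {\it Runge--Kutta time discretizations of nonlinear dissipative evolution equations}, Math. Comp., 75 (2006).

\bibitem{HK} R. Hersh and T. Kato, {\it High-accuracy stable difference schemes for well-posed initial-value problems}, SIAM J. Numer. Anal., 16 (1979).

\bibitem{Kacewicz} B.~Z. Kacewicz, {\it Optimal solution of ordinary differential equations}, J. Complexity, 3 (1987).

\bibitem{LMT} J.-L. Lions, Y. Maday, and G. Turinici, {\it R\'esolution d'EDP par un sch\'ema en temps ``parar\'eel''}, C. R. Acad. Sci. Paris, 332 (2001).

\bibitem{LM} P.-L. Lions and B. Mercier, {\it Splitting algorithms for the sum of two nonlinear operators}, SIAM J. Numer. Anal., 16 (1979).

\bibitem{NSV} R.~H. Nochetto, G. Savar\'e, and C. Verdi, {\it A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations}, Comm. Pure Appl. Math., 53 (2000).

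\bibitem{Rulla} J. Rulla, {\it Error analysis for implicit approximations to solutions to Cauchy problems}, SIAM J. Numer. Anal., 33 (1996).

\bibitem{WS} B. Woodworth and N. Srebro, {\it Tight complexity bounds for optimizing composite objectives}, NeurIPS, 2016.

\end{thebibliography}
\end{document}
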